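\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Nearly Tight Capacity Bounds for Online Chance Constrained\\
Resource Allocation in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much capacity an online algorithm needs to be near-optimal
in the resource allocation problem (RAP) when chance constraints must be met
exactly. Requests arrive in random order and may be rejected, and revenues and
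mean consumptions are non-negative. Let $m$ be the number of resources, $N$ the
number of columns, and $B$ the least ratio of a capacity to the consumption
quantile of one column. Put $s=\min\{m,\ln 3N\}$ and $\Lambda=s\ln(2m/s)$. For
independent Gaussian consumption and $B/\Lambda$ above a constant, we give an
algorithm with competitive ratio $1-O((\Lambda/B)^{1/3}\ln(B/\Lambda))$. It
solves one offline integer problem on a sample. We then show that every online
algorithm loses $\Omega((\Lambda/B)^{1/3})$, provided also that $s$ exceeds a
constant and $N\ge mB^2$. For $N=m^2$, for example, the capacity threshold is
$\ln^2m$, compared with $\ln m$ for linear constraints. The algorithm does not
use convexity. It applies to every downward-closed constraint on a
$d$-dimensional total load that meets a large-capacity condition, with capacity
of order $\ln 2d\,\ln 3N$ at any fixed accuracy, and it nearly preserves the
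ratio of any offline approximation algorithm. This also covers non-Gaussian
consumption with bounded support, at risk levels down to exponentially small in
the capacity. Finally, in the Gaussian case the optimal ratio tends to $3/4$
when $\ln m\ll B\ll\sqrt s$.
\end{abstract}

\section{Introduction}

In the online resource allocation problem (RAP), $n$ requests compete for $m$
resources. Each request offers $k$ consumption schemes, and at most one must be
selected before the next request is seen. We call each of the $N=nk$ schemes a
column. When consumption is only predicted, it is natural to require that each
capacity be respected with a prescribed probability. This paper considers the
revenue that can be secured online under such chance constraints.

For deterministic consumption and random arrival order, the answer is known.
Early algorithms learn dual prices from a sample and need capacities polynomial
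in $m$ \cite{DH,FHKMS,AWY,MR}. Later work \cite{KRTV,GM,AD} achieves a ratio of
$1-\eps$ once each capacity is $O(\eps^{-2}\ln m)$ times the largest single
demand, which is optimal \cite{AWY}. Agrawal and Devanur \cite{AD} also treat
convex constraints on the total load. For arbitrary downward-closed set systems,
in contrast, no constant ratio is possible \cite{BIK,Rub,HZhang}. Particular
non-concave objectives are studied in \cite{BMY,SL}.

Chance constraints were brought into the online RAP by Chen et al.\
\cite{Chen,ChenFull}. They write Gaussian chance constraints as second-order
cone (SOC) constraints, linearize them, and apply the primal-dual method of
\cite{LSY}. For bounded i.i.d.\ inputs and capacities proportional to $n$, they
bound the optimality gap and the violation by $O(\sqrt n)$. The safety margin
has the same order, so this does not guarantee the confidence levels, and they
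propose heuristics to reduce the deviation. Cohen et al.\ \cite{CKMZ} obtain
constant-factor guarantees for the related bin packing problem.

The obstacle is risk pooling. In terms of the accumulated mean $\mu$ and
variance $v$, a normalized chance constraint reads $\mu+\sqrt v\le1$, and this
region is not convex. Alternating between two feasible plans can be infeasible.
An algorithm therefore has to decide early how to divide each capacity between
mean and variance. There are exponentially many such divisions in $m$, and a
union bound over them requires capacities linear in $m$. We show that much less
usually suffices, although more is needed than in the linear problem. With $B$
and $\Lambda$ as in the abstract, our contributions are the following.

\begin{enumerate}
\item[(1)] We reduce online to offline allocation without convexity. Let the
total load be restricted to a downward-closed subset of $\mathbb R^d_+$ in which
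giving up an $\eps$ fraction of any feasible load makes room for $\eps B$
further columns. If $B\ge C\eps^{-3}\ln^3(1/\eps)\ln 2d\,\ln 3N$, one call to an
offline $\alpha$-approximation yields an always feasible
$(\alpha-12\eps)$-competitive algorithm in random order
(Theorem~\ref{thm:main}). Revenues may be any non-negative numbers.
\item[(2)] With an exact offline solver, this gives ratio
$1-O((\Lambda/B)^{1/3}\ln(B/\Lambda))$ for Gaussian chance constraints when
$B\ge C\Lambda$, with no probability deviation (Theorem~\ref{thm:gauss}).
Theorem~\ref{thm:bounded} treats arbitrary consumption distributions on $[0,1]$
and confidence levels between $1/2$ and $1-e^{-b_j}$, where $b_j$ is the
capacity.
\item[(3)] The Gaussian bound is optimal up to the factor $\ln(B/\Lambda)$,
jointly in $m$, $N$ and $B$, when $N\ge mB^2$ and $\min\{m,\ln N\}\ge100$
(Theorem~\ref{thm:lower}). Both the product of two logarithms and the cube root
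are therefore unavoidable.
\item[(4)] When $\ln m\ll B\ll\sqrt{\min\{m,\ln N\}}$, the optimal Gaussian
ratio tends to $3/4$ and is attained by a fixed linearization
(Proposition~\ref{prop:lin} and Theorem~\ref{thm:34}).
\end{enumerate}

The main technical step shows that a sample cannot overestimate a packing linear
program by much, simultaneously for all admissible capacity vectors. We describe
dual prices by the mistakes of an exponentiated-gradient learner. The learner is
from \cite{KW}, and counting by mistakes is a known device \cite{LW,TZhang}.
Small covers of dual solutions also appear in \cite{MR,MY}. Our addition is to
present the columns in decreasing order of revenue and to chain over the number
of mistakes. This makes the error proportional to the optimum, with no
dependence on the range of the revenues.

\section{Model Description}

This section recalls the linear problem, states the chance constrained
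programming (CCP) problem, and embeds it in a more general lifted problem.
Throughout, $C$ denotes a sufficiently large absolute constant that may change
from line to line. Proofs are in the appendices.

\subsection{Deterministic Problem}

An \emph{allocation} is $\bm x=(\bm x_1,\dots,\bm x_n)$ with
$\bm x_t\in\{0,1\}^k$ and $\bm 1^\top\bm x_t\le1$. Column $(t,l)$ has revenue
$c_{tl}\ge0$ and load $\bm w_{tl}\in[0,1]^d$. Write
$c(\bm x)=\sum_{t,l}c_{tl}x_{tl}$ and $\bm w(\bm x)=\sum_{t,l}\bm w_{tl}x_{tl}$.
The deterministic RAP with capacity vector $\bm u$ is
\begin{equation}\label{eq:ilp}
\max_{\bm x}\ c(\bm x)\quad\text{s.t.}\quad \bm w(\bm x)\le\bm u .
\end{equation}
In all problems below, an adversary fixes the requests, which then arrive in
uniformly random order. The algorithm knows $n$, $k$ and the constraints. It is
\emph{$\rho$-competitive} if its output is always feasible and has expected
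revenue at least $\rho$ times the offline optimum. By conditioning on the
multiset of requests, such a guarantee also holds in expectation for i.i.d.\
requests. We use the following result as a subroutine.

\begin{fact}[{\cite[Theorem 3]{KRTV}}]\label{fact}
There is a polynomial-time online algorithm for \eqref{eq:ilp} whose output is
always feasible and whose expected revenue is at least
$1-C\sqrt{\ln(2d)/\min_iu_i}$ times the optimum of the linear relaxation.
\end{fact}

\subsection{CCP Problem}

Following \cite{Chen}, column $(t,l)$ now consumes a random amount $a_{tjl}$ of
resource $j$, independently across requests. Its distribution is revealed on
arrival, and its realization is not observed. Given capacities $b_j>0$ and
confidence levels $\eta_j\in[1/2,1)$, the problem is
\begin{equation}\label{eq:ccp}
\max_{\bm x}\ c(\bm x)\quad\text{s.t.}\quad
\Prob\Big(\sum\nolimits_{t,l}a_{tjl}x_{tl}\le b_j\Big)\ge\eta_j,
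\quad j=1,\dots,m .
\end{equation}
If $a_{tjl}$ is Gaussian with mean $\bar a_{tjl}\ge0$ and standard deviation
$\gamma_{tjl}\ge0$, and $z_j=\Phi^{-1}(\eta_j)$, the constraints become
\begin{equation}\label{eq:soc}
\sum\nolimits_{t,l}\bar a_{tjl}x_{tl}
+z_j\sqrt{\sum\nolimits_{t,l}\gamma_{tjl}^2x_{tl}}\le b_j,\quad j=1,\dots,m .
\end{equation}
A Gaussian instance has \emph{capacity ratio} $B\ge1$ if
$\bar a_{tjl}+z_j\gamma_{tjl}\le b_j/B$ for all $t,j,l$. Without uncertainty this
is the usual definition. Let $\rho(m,N,B)$ be the best competitive ratio on
Gaussian instances with at most $m$ resources, at most $N$ columns and known
capacity ratio $B$. It is non-decreasing in $B$. Define
\[
\Lambda(m,N)=s\ln(2m/s),\qquad s=\min\{m,\ln 3N\}.
\]
Note that $\ln 2m\le\Lambda(m,N)\le\min\{m,\ \ln 2m\,\ln 3N\}$.

\subsection{Lifted Problem}

We replace the box in \eqref{eq:ilp} by a known region
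$\K\subseteq\mathbb R_+^d$:
\begin{equation}\label{eq:lift}
R=\max_{\bm x}\ c(\bm x)\quad\text{s.t.}\quad\bm w(\bm x)\in\K .
\end{equation}

\begin{assum}[large capacity, with parameters $\eps$ and $B$]\label{as}
The set $\K$ is non-empty, closed and downward closed, and
$(1-\eps)\bm u+\eps B\bm 1\in\K$ for every $\bm u\in\K$.
\end{assum}

Every closed, downward-closed convex set containing $B\bm 1$ qualifies. Unlike
convexity, the assumption is preserved by finite unions as well as
intersections. It therefore holds for every AND/OR combination of constraints
$u_i\le b$ with $b\ge B$. It also holds for the SOC constraints.

\begin{prop}\label{prop:lift}
Let $\eps\le1/4$ and $\eps B\ge1$. A Gaussian instance with capacity ratio $B$ is
an instance of \eqref{eq:lift} with $d=2m$ and $\K\subseteq[0,B/\eps]^{d}$, and
Assumption~\ref{as} holds with parameters $\eps$ and $B/16$.
\end{prop}

\section{Solution Algorithms}

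We first record what a fixed linearization achieves. We then let a sample choose
the linear constraints, and apply the resulting algorithm to the CCP problem.

\subsection{Linearized Algorithm for Online CCP}

Replace \eqref{eq:soc} by
\begin{equation}\label{eq:lin}
\sum\nolimits_{t,l}\big(\bar a_{tjl}/b_j+z_j^2\gamma_{tjl}^2/b_j^2\big)x_{tl}
\le 3/4,\quad j=1,\dots,m .
\end{equation}
This comparison between the SOC constraint and the sum of mean and variance was
used for bin packing in \cite{CKMZ}.

\begin{prop}\label{prop:lin}
On Gaussian instances with capacity ratio $B$, the algorithm of Fact~\ref{fact}
applied to \eqref{eq:lin} is $\big(3/4-C\sqrt{\ln(2m)/B}\big)$-competitive.
\end{prop}

\subsection{Sample-and-Commit Algorithm for the Lifted Problem}

Algorithm~\ref{alg} solves the non-convex problem once, on a sample. It keeps
only the total load of that solution, enlarges it slightly, and uses it as the
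capacity vector for the remaining requests. For the SOC constraints, the sample
problem is \eqref{eq:soc} with $b_j$ replaced by $\eps b_j$ and $z_j$ by
$\sqrt\eps z_j$. The capacity correction in \cite{Chen} rests on the same
extrapolation.

\begin{algorithm}[ht]
\caption{Sample-and-Commit Algorithm}\label{alg}
\KwIn{$n$, $\K$, $\eps$, $B$, and an offline $\alpha$-approximation for
\eqref{eq:sample}, where $0<\alpha\le1$}
Draw $n_0\sim\mathrm{Bin}(n,\eps)$. Observe and reject the set $S$ of the first
$n_0$ requests\;
Compute an $\alpha$-approximate solution $\hat{\bm x}$ of
\begin{equation}\label{eq:sample}
\max\{c(\bm x):\ \bm x\text{ is an allocation of }S,\ \bm w(\bm x)\in\eps\K\}
\end{equation}

Set $\bm u=(1-\eps)\,\bm w(\hat{\bm x})/\eps+\eps B\bm 1$\;
Run the algorithm of Fact~\ref{fact} with capacities $\bm u$ on the set $T$ of
remaining requests\;
\end{algorithm}

\begin{thm}\label{thm:main}
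There is an absolute constant $C_0$ with the following property. Let
$0<\eps\le1/4$, let Assumption~\ref{as} hold, and suppose
\begin{equation}\label{eq:B}
B\ge C_0\,\eps^{-3}\ln^3(1/\eps)\,\Gamma,
\end{equation}
where $\Gamma=\ln 2d\,\ln 3N$. Then Algorithm~\ref{alg} is
$(\alpha-12\eps)$-competitive for \eqref{eq:lift}. If
$\K\subseteq[0,B/\eps^3]^d$, the same holds with $\Gamma=\Lambda(d,N)$.
\end{thm}

The bound does not depend on the complexity of $\K$. Apart from the one offline
call, the algorithm runs in polynomial time. The offline problem contains
multi-dimensional knapsack, so we make no claim of efficiency for $\alpha=1$.

\subsection{Sample-and-Commit Algorithm for Online CCP}

Taking $\alpha=1$ gives the next two results.

\begin{thm}\label{thm:gauss}
Let $\Lambda=\Lambda(m,N)$ and $B\ge C\Lambda$. Then
\[
\rho(m,N,B)\ge1-C\,(\Lambda/B)^{1/3}\ln(B/\Lambda).
\]
\end{thm}

For other distributions, we use effective bandwidths \cite{Kelly} as the
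coordinates of the load. The benchmark remains the exact optimum of
\eqref{eq:ccp}.

\begin{thm}\label{thm:bounded}
Let the $a_{tjl}$ have arbitrary distributions on $[0,1]$, and let
$0<\eps\le1/4$. Suppose that for every $j$,
\[
1/2\le\eta_j\le1-e^{-b_j}\qquad\text{and}\qquad
b_j\ge C\eps^{-3}\ln^4(1/\eps)\ln 2m\,\ln 3N .
\]
Then there is a $(1-\eps)$-competitive algorithm for \eqref{eq:ccp}.
\end{thm}

\section{Hard Instances}

This section gives two families of Gaussian instances. Both have $k=1$, unit
capacities and i.i.d.\ requests, and both work at any fixed confidence level
$\eta\in(1/2,1)$. Let $z=\Phi^{-1}(\eta)$, let $B$ be an integer, and put
$F=B^2$. A \emph{mean unit} is a consumption with $\bar a=1/F$ and $\gamma=0$. A
\emph{variance unit} has $\bar a=0$ and $z^2\gamma^2=1/F$. Both respect the
capacity ratio $B$. A resource can hold $\mu F$ mean units and $vF$ variance
units exactly when $\mu+\sqrt v\le1$.

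\subsection{Instance I (Unknown Distribution)}\label{sec:inst}

\begin{thm}\label{thm:lower}
Let $\Lambda=\Lambda(m,N)$, let $B\ge C\Lambda$ be an integer, and suppose that
$\min\{m,\ln N\}\ge100$ and $N\ge mB^2$. Then
\[
\rho(m,N,B)\le1-C^{-1}(\Lambda/B)^{1/3}.
\]
This holds even for $k=1$ and i.i.d.\ requests from an unknown distribution.
\end{thm}

For example, fix an integer $r\ge2$ and let $m\to\infty$. Theorems
\ref{thm:gauss} and \ref{thm:lower}, together with monotonicity in $B$, show that
$\rho(m,m^r,B)\to1$ if and only if $B/\ln^2m\to\infty$.

To build the instance, put $\sigma=\lfloor\min\{m,\ln N\}/4\rfloor$ and
$\nu=\lfloor\log_2(m/2\sigma)\rfloor$. Then $\sigma\ge25$, $\nu\ge1$ and
$\nu\sigma=\Theta(\Lambda)$. By the Gilbert--Varshamov bound there is a code
$\mathcal C\subseteq\{0,1\}^\sigma$ with $Q=\lceil e^{\sigma/8}\rceil$ words and
Hamming distance at least $\sigma/4$. Hidden words $X_1,\dots,X_\nu$ are drawn
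independently and uniformly from $\mathcal C$. Set
$\eps=(\nu\sigma/256B)^{1/3}$.

For each block $r\in[\sigma]$ and address $y\in\{0,1\}^\nu$ there are two
resources, $\mathsf D_{ry}$ and $\mathsf G_{ry}$. There are
$n=\sigma2^\nu F+QB$ requests, of the following types.
\begin{itemize}
\item \emph{Bulk type} $(r,y)$ has probability $F/n$ and revenue
$A/(\sigma F)$, where $A=480$. It places a mean unit on $\mathsf D_{ry}$. On each
$\mathsf G_{rh}$ it places a variance unit if $\langle h,y\rangle$ is odd, and a
mean unit otherwise.
\item \emph{Premium type} $(i,Y)$, for $i\in[\nu]$ and $Y\in\mathcal C$, has
probability $B/(\nu n)$. It uses exactly $1/B$ of every $\mathsf D_{ry}$ with
$y_i\ne Y_r$. Its revenue, seen on arrival, is $1/B$ with probability
$\frac12+\eps\,\mathbb I[Y=X_i]$ and $0$ otherwise.
\end{itemize}
This uses $2\sigma2^\nu\le m$ resources and $n\le mB^2/2+2N^{1/32}B\le N$ columns.

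Risk pooling forces each block to serve essentially one address from the start.
The addresses then determine which premium types fit, and choosing them well
requires learning $\Theta(\nu\sigma)$ hidden bits. The way that the addresses
interleave $\nu$ codewords is taken from a random access coding protocol of
Aaronson \cite[Theorem 4]{Aar}.

\subsection{Instance II (Known Distribution)}

Far below the threshold, Proposition~\ref{prop:lin} cannot be improved. The
instance adapts the many-groups construction of \cite{BIK}.

\begin{thm}\label{thm:34}
For every $\eps>0$ there is $C_\eps$ such that $\rho(m,N,B)\le3/4+\eps$ whenever
$B\ge C_\eps$ is an integer and $\min\{m,\ln N\}\ge C_\eps B^2$. This holds even
for $k=1$ and i.i.d.\ requests from a known distribution.
\end{thm}

\section{Conclusion}

We have shown that near-optimal allocation in random order does not require
convex constraints. Under Assumption~\ref{as}, capacity of order
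$\ln 2d\,\ln 3N$ suffices at any fixed accuracy. For Gaussian chance constraints
in the range of Theorem~\ref{thm:lower}, the optimal loss is $(\Lambda/B)^{1/3}$
up to a factor $O(\ln(B/\Lambda))$, and removing this factor is left open. In the
hard instances the safety margin takes a constant share of the capacity. They do
not give lower bounds for the narrower scaling of \cite{Chen}, in which that
share vanishes.

\appendix

\section{Proofs of Propositions \ref{prop:lift} and \ref{prop:lin}}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
For each $j$, give column $(t,l)$ the two coordinates $B\bar a_{tjl}/b_j\le1$ and
$Bz_j^2\gamma_{tjl}^2/(\eps b_j^2)\le1/(\eps B)\le1$. If their totals are $\mu$
and $v$, then \eqref{eq:soc} reads $\mu+\sqrt{\eps Bv}\le B$, which forces
$\mu,v\le B/\eps$. For such a pair,
\[
(1-\eps)\mu+\frac{\eps B}{16}+\sqrt{\eps B\Big((1-\eps)v+\frac{\eps B}{16}\Big)}
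\le\sqrt{1-\eps}\,B+\frac{\eps B}{16}+\frac{\eps B}4\le B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
After normalization, \eqref{eq:soc} is $\mu+\sqrt v\le1$ and \eqref{eq:lin} is
$\mu+v\le3/4$. The second implies the first because $\sqrt v\le v+1/4$. The first
implies $\mu+v\le1$, so $3/4$ times an optimal allocation is a fractional
solution of \eqref{eq:lin}. The coefficients in \eqref{eq:lin} are at most $1/B$,
and Fact~\ref{fact} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Here requests are indexed by identity and not by arrival time. Each belongs to
$S$ independently with probability $\eps$. Assume $R>0$, and put
$I=\lceil\log_2(1/\eps)\rceil$ and $\kappa=(1-\eps)/\eps$. For
$\bm g\in\mathbb R^n$ define
\[
\Delta(\bm g)=\kappa\sum_{t\in S}g_t-\sum_{t\in T}g_t
=\sum_t\Big(\frac{\mathbb I[t\in S]}\eps-1\Big)g_t,
\qquad\|\bm g\|_T^2=\sum_{t\in T}g_t^2 .
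\]
Let $V(\bm u)$ be the optimum of the linear relaxation of \eqref{eq:ilp} on $T$.
If $\bm u\in\K$ and $\bm u\ge\eps B\bm 1$, then by \eqref{eq:B} the algorithm of
Fact~\ref{fact} earns at least $(1-\eps)V(\bm u)$ in expectation. Its output is
feasible for \eqref{eq:lift}, so $V(\bm u)\le2R$.

\subsection{Three Elementary Lemmas}

\begin{lem}\label{lem:thin}
Let $\bm x$ be an allocation with $\bm w(\bm x)=\lambda\bm u$, where
$\bm u\in\K$ and $\lambda\ge1$. Sample each request independently with
probability $\tau\in[\eps,1]$. The best allocation of the sample with load in
$\tau\K$ has expected revenue at least $(1-3\eps)\tau c(\bm x)/\lambda$.
\end{lem}

\begin{proof}
Keep the column that $\bm x$ assigns to each sampled request with probability
$(1-2\eps)/\lambda$. Discard everything unless the kept load is at most
$\tau((1-\eps)\bm u+\eps B\bm 1)\in\tau\K$. A sum $X$ of independent $[0,1]$
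variables satisfies $\Prob(X\ge(1+\eps)\E X+y)\le e^{-\eps y}$. Condition on one
column being kept and apply this to the others, in each coordinate, with
$y=\tau\eps B-1$. The conditional probability of discarding is at most
$de^{1-\eps^3B}\le\eps$.
\end{proof}

\begin{lem}\label{lem:conc}
For fixed $\bm g$ and $\ell>0$, with probability at least $1-4e^{-\ell}$,
\begin{equation}\label{eq:conc}
|\Delta(\bm g)|\le C\big(\sqrt{\ell/\eps}\,\|\bm g\|_T
+\ell\|\bm g\|_\infty/\eps\big).
\end{equation}
\end{lem}

\begin{proof}
Bernstein's inequality gives
$|\Delta(\bm g)|\le\sqrt{2\ell/\eps}\|\bm g\|_2+\ell\|\bm g\|_\infty/\eps$ with
probability at least $1-2e^{-\ell}$. The same bound for the vector $(g_t^2)_t$
gives
\[
\sum_{t\in S}g_t^2\le\eps\|\bm g\|_2^2
+\sqrt{2\ell\eps}\,\|\bm g\|_\infty\|\bm g\|_2+\ell\|\bm g\|_\infty^2
\le2\eps\|\bm g\|_2^2+\tfrac32\ell\|\bm g\|_\infty^2 .
\]
As $\eps\le1/4$, we get $\|\bm g\|_2^2\le2\|\bm g\|_T^2+3\ell\|\bm g\|_\infty^2$.
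Substitute this into the first bound.
\end{proof}

\begin{lem}\label{lem:hardy}
Let $(y_t)$ and $(\lambda_j)_{j\ge0}$ be finitely supported non-negative
sequences, and let $W(\lambda)=\sum_{t:\,y_t\le\lambda}y_t^2$. Then
$\sum_j\sqrt{2^jW(\lambda_j)}\le8\,(\sum_j2^j\lambda_j)^{1/2}(\sum_ty_t)^{1/2}$.
\end{lem}

\begin{proof}
Group the indices with $\lambda_j>0$ by the integer $r$ for which
$\lambda_j\in(2^{r-1},2^r]$. Let $j(r)$ be the largest index in a non-empty
group. That group contributes at most $4\sqrt{2^{j(r)}W(2^r)}$. By
Cauchy--Schwarz, the total is at most
$4(\sum_r2^{j(r)}2^r)^{1/2}(\sum_r2^{-r}W(2^r))^{1/2}$. These two sums are at
most $2\sum_j2^j\lambda_j$ and $2\sum_ty_t$, respectively.
\end{proof}

\subsection{Short Descriptions of Dual Prices}

Nothing in this subsection depends on $S$. Fix $\bm p\in\mathbb R_+^d$ with
$\|\bm p\|_1\le3R/(\eps B)$, and let
\[
f_t(\bm p)=\max_l\,(c_{tl}-\bm p^\top\bm w_{tl})^+ .
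\]

\paragraph{Removing large revenues.}
Let $\theta_0=R/\lfloor B\rfloor$, so that $R\le B\theta_0\le2R$. Let $\theta$ be
the least of $\theta_0,2\theta_0,4\theta_0,\dots$ that is at least
$\|\bm p\|_1$. It takes at most $I+3$ values, and
$\theta\le\theta_0+2\|\bm p\|_1$. Put $h_t^\theta=(\max_lc_{tl}-\theta)^+$.

Iterating Assumption~\ref{as} from $\bm 0$ shows that $B\bm 1\in\K$, so any
$\lfloor B\rfloor$ requests can be served by their best schemes. Hence fewer than
$\lfloor B\rfloor$ requests have $h_t^{\theta_0}>0$, and
\begin{equation}\label{eq:h}
\|\bm h^{\theta_0}\|_1\le R,\qquad
\|\bm h^\theta-\bm h^{\theta_0}\|_\infty\le\theta,\qquad
\|\bm h^\theta-\bm h^{\theta_0}\|_2^2\le\theta R .
\end{equation}
For a column $e=(t,l)$, put $c'_e=c_e-h_t^\theta\le\theta$ and
$r_e(\bm q)=(c'_e-\bm q^\top\bm w_e)^+$. Since $\bm p^\top\bm w_e\le\theta$ for
every $e$,
\begin{equation}\label{eq:shift}
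f_t(\bm p)=h_t^\theta+\max_l r_{(t,l)}(\bm p).
\end{equation}

\paragraph{The learner.}
Let $L=\lceil\ln 3N\rceil$ and $H=\lceil\ln(2+d/L)\rceil$. List the columns with
$c'_e>0$ in non-increasing order of $c'_e$, breaking ties by index. For each
$\delta\in\{2^{-1},\dots,2^{-I}\}$, \emph{run $\delta$} starts from the vector
\[
q_i^0=\frac\theta L\Big\lfloor\frac{Lp_i}\theta\Big\rfloor+\frac\theta d
\]
and visits the listed columns in order. At column $e$, as long as
$|r_e(\bm q)-r_e(\bm p)|>\delta c'_e$, it makes the \emph{update}
$q_i\leftarrow q_i\exp(\pm\delta w_{ei}/2)$ for all $i$. The sign is that of
$r_e(\bm q)-r_e(\bm p)$. When no further update is due, it \emph{records} the
value $\psi_e^\delta=r_e(\bm q)-(\delta+\eps)c'_e$ and moves on. Thus
\begin{equation}\label{eq:psi}
r_e(\bm p)-(2\delta+\eps)c'_e\le\psi_e^\delta\le r_e(\bm p)-\eps c'_e .
\end{equation}
For $j\ge0$, let $\lambda_{\delta j}$ be the value $c'_e$ at update number $2^jH$
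of run $\delta$, or $0$ if there is no such update.

\begin{lem}\label{lem:updates}
Every run terminates, and $\sum_{j\ge0}2^j\lambda_{\delta j}\le24\theta/\delta^2$.
\end{lem}

\begin{proof}
Let $\Psi(\bm q)=\sum_i(p_i\ln(p_i/q_i)-p_i+q_i)\ge0$. We have
$p_i/q_i^0\le\max\{2,d/L\}$ and $\|\bm q^0\|_1\le2\theta$, so
$\Psi(\bm q^0)\le3\theta H$. Consider an update at $e$, and write
$P=\bm p^\top\bm w_e$ and $U=\bm q^\top\bm w_e$. Since $\exp(x)\le1+x+x^2$ for
$|x|\le1$, the update lowers $\Psi$ by at least
\[
\pm\tfrac\delta2(P-U)-\tfrac{\delta^2}4U .
\]
With the plus sign, $U\le c'_e$ and $P-U\ge\delta c'_e$. With the minus sign, the
expression increases in $U$, and we have $U\ge P+\delta c'_e$ and
$P+\delta c'_e\le c'_e$. In both cases the decrease is at least
$\delta^2c'_e/4$.

The values $c'_e$ over all updates therefore sum to at most
$12\theta H/\delta^2$, and the run terminates. These values are non-increasing.
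Splitting them after updates $H,2H,4H,\dots$ shows that their sum is at least
$\frac12\sum_j2^jH\lambda_{\delta j}$.
\end{proof}

\paragraph{The approximations.}
Let $g_t$ be the maximum of $0$ and all values recorded for columns of request
$t$. If $g_t>0$, let $e(t)$ be a column attaining it and put $y_t=c'_{e(t)}$.
Otherwise put $y_t=0$. Then $0\le g_t\le y_t\le\theta$. The vector
$\bm\phi=\bm h^\theta+\bm g$ satisfies
\begin{equation}\label{eq:phi}
\max_l\big((1-3\eps)c_{tl}-\bm p^\top\bm w_{tl}\big)^+
\le\phi_t\le f_t(\bm p)-\eps y_t .
\end{equation}
The upper bound follows from \eqref{eq:shift} and \eqref{eq:psi}. For the lower
bound, use \eqref{eq:psi} with $\delta=2^{-I}\le\eps$ if $c'_e>0$, and use
$h_t^\theta\ge c_e$ otherwise.

Define $g_t^j$ in the same way as $g_t$, but using only the values that each run
records before its update number $2^jH$. A run with fewer updates contributes all
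its values. Put $\bm g^{-1}=\bm 0$. The vectors $\bm g^j$ are non-decreasing in
$j$ and eventually equal $\bm g$.

\begin{lem}\label{lem:chain}
Let $j\ge0$. As $\bm p$ varies, $\bm g^j-\bm g^{j-1}$ takes at most
$\exp(C2^jILH)$ values. Moreover,
\begin{equation}\label{eq:link}
0\le g_t^{j+1}-g_t^j\le
4\sum\nolimits_\delta\delta\,y_t\,\mathbb I[y_t\le\lambda_{\delta j}] .
\end{equation}
\end{lem}

\begin{proof}
Both $\bm g^j$ and $\bm g^{j-1}$ are determined by $\theta$, by $\bm q^0$, and by
the column and sign of the first $2^jH$ updates of each run. The number of
possibilities is at most $(I+3)\binom{d+L}L(2N+1)^{2^jHI}$. Since
$\binom{d+L}L\le e^{2LH}$ and $2N+1\le e^L$, the count follows.

For \eqref{eq:link} it suffices to bound $g_t-g_t^j$. This is zero if $g_t=0$, or
if the values of all runs for $e(t)$ are included in $g_t^j$. Otherwise let
$\delta$ be the largest parameter whose value for $e(t)$ is not included. Update
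$2^jH$ of that run occurs at $e(t)$ or earlier, so $y_t\le\lambda_{\delta j}$. If
$\delta=1/2$, then $g_t\le y_t\le4\delta y_t$. If $\delta<1/2$, the value of run
$2\delta$ is included, and \eqref{eq:psi} gives
$g_t^j\ge r_{e(t)}(\bm p)-(4\delta+\eps)y_t\ge g_t-4\delta y_t$.
\end{proof}

\subsection{Uniform Transfer from the Sample}

Put $Z=\Delta(\bm h^{\theta_0})$. Then $\E Z=0$, and $Z\ge-R$ by \eqref{eq:h}.

\begin{lem}\label{lem:transfer}
With probability at least $1-\eps^2$, every feasible solution $\hat{\bm x}$ of
\eqref{eq:sample} satisfies
\begin{equation}\label{eq:transfer}
V(\bm u)\ge(1-3\eps)\kappa\,c(\hat{\bm x})-Z-2\eps R,
\qquad\text{where }\bm u=\kappa\,\bm w(\hat{\bm x})+\eps B\bm 1 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Case 1: either $\Gamma=\ln 2d\,\ln 3N$, or $\Gamma=\Lambda(d,N)$ and
$d\ge\ln 3N$.} Then $LH\le C\Gamma$. Let $\mathcal F_j$ be the family of possible
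vectors $\bm g^j-\bm g^{j-1}$, and add the vectors
$\bm h^\theta-\bm h^{\theta_0}$ to $\mathcal F_0$. By Lemmas \ref{lem:conc} and
\ref{lem:chain} and a union bound, with probability at least $1-\eps^2$,
inequality \eqref{eq:conc} holds for all $j$ and all members of $\mathcal F_j$
with $\ell=C2^jI\Gamma$. Assume this event.

Fix $\hat{\bm x}$. By Assumption~\ref{as}, $\bm u\in\K$, so $V=V(\bm u)\le2R$.
Linear programming duality gives $\bm p\ge\bm 0$ with
\begin{equation}\label{eq:dual}
V=\bm p^\top\bm u+\sum\nolimits_{t\in T}f_t(\bm p).
\end{equation}
In particular $\|\bm p\|_1\le2R/(\eps B)$, so the construction above applies to
$\bm p$. Summing the lower bound in \eqref{eq:phi} against an optimal fractional
solution on $T$ gives
\[
\sum\nolimits_{t\in T}\phi_t\ge(1-3\eps)V-\bm p^\top\bm u
=\sum\nolimits_{t\in T}f_t(\bm p)-3\eps V .
\]
The upper bound in \eqref{eq:phi} now yields $\sum_{t\in T}y_t\le3V\le6R$.

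Decompose
\[
\Delta(\bm\phi)=Z+\Delta(\bm h^\theta-\bm h^{\theta_0})+\Delta(\bm g^0)
+\sum\nolimits_{j\ge0}\Delta(\bm g^{j+1}-\bm g^j).
\]
The vectors $\bm h^\theta-\bm h^{\theta_0}$ and $\bm g^0$ have
$\|\cdot\|_\infty\le\theta$ and $\|\cdot\|_T^2\le6\theta R$. They contribute at
most $C(\sqrt{I\Gamma\theta R/\eps}+I\Gamma\theta/\eps)$. Let
$W(\lambda)=\sum_{t\in T:\,y_t\le\lambda}y_t^2$. By \eqref{eq:conc} and
\eqref{eq:link}, the last sum is at most
\[
C\sqrt{\frac{I\Gamma}\eps}\sum_\delta\delta\sum_j\sqrt{2^jW(\lambda_{\delta j})}
+\frac{CI\Gamma}\eps\sum_\delta\delta\sum_j2^j\lambda_{\delta j}.
\]
By Lemmas \ref{lem:hardy} and \ref{lem:updates}, the first double sum is at most
$CI\sqrt{\theta R}$. The second is at most
$\sum_\delta24\theta/\delta\le C\theta/\eps$. Using $R\le B\theta$ and
\eqref{eq:B} with $C_0$ large, we obtain
\begin{equation}\label{eq:dev}
\Delta(\bm\phi)-Z\le C\sqrt{\frac{I^3\Gamma\theta R}\eps}
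+\frac{CI\Gamma\theta}{\eps^2}\le\frac{\eps B\theta}2
\le\eps R+\eps B\|\bm p\|_1 .
\end{equation}
The extra capacity $\eps B\bm 1$ pays for the last term. Indeed, by
\eqref{eq:phi}, \eqref{eq:dual} and \eqref{eq:dev},
\begin{equation}\label{eq:final}
\begin{aligned}
(1-3\eps)\kappa\,c(\hat{\bm x})
&\le\kappa\sum\nolimits_{t\in S}\phi_t+\kappa\,\bm p^\top\bm w(\hat{\bm x})\\
&=\sum\nolimits_{t\in T}\phi_t+\bm p^\top\bm u+\Delta(\bm\phi)-\eps B\|\bm p\|_1
\le V+Z+\eps R .
\end{aligned}
\end{equation}

\emph{Case 2: $\Gamma=\Lambda(d,N)$ and $d<\ln 3N$.} Now $\Gamma=d\ln2$ and
$\|\bm u\|_\infty\le B/\eps^3$. Round the coordinates of the optimal $\bm p$ up to
multiples of $\eps^4R/(Bd)$. This raises the right side of \eqref{eq:dual} by at
most $\eps R$. The rounded $\bm p$ has $\|\bm p\|_1\le3R/(\eps B)$, so it lies in
a fixed set of at most $(e(1+3\eps^{-5}))^d\le e^{CI\Gamma}$ vectors.

Define $\theta$ from the rounded $\bm p$ and take $\phi_t=f_t(\bm p)$. By
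\eqref{eq:shift}, the entries of $\bm\phi-\bm h^\theta$ lie in $[0,\theta]$, and
their sum over $T$ is at most $2R$. With probability at least $1-\eps^2$,
inequality \eqref{eq:conc} holds with $\ell=CI\Gamma$ for all possible vectors
$\bm\phi-\bm h^\theta$ and $\bm h^\theta-\bm h^{\theta_0}$. This gives
\eqref{eq:dev} again, and then \eqref{eq:final} with $2\eps R$ in place of
$\eps R$.
\end{proof}

\subsection{Completing the Proof}

The output of Algorithm~\ref{alg} has load at most $\bm u\in\K$, so it is always
feasible. Lemma~\ref{lem:thin} with $\tau=\eps$ and $\lambda=1$ gives
$\E c(\hat{\bm x})\ge\alpha(1-3\eps)\eps R$. Since $c(\hat{\bm x})\le R$ and
$Z\ge-R$, the right side of \eqref{eq:transfer} never exceeds $2R/\eps$. As
$V(\bm u)\ge0$, the exceptional event of Lemma~\ref{lem:transfer} costs at most
$2\eps R$ in expectation. Hence
\[
\E V(\bm u)\ge(1-3\eps)^2(1-\eps)\alpha R-4\eps R\ge(\alpha-11\eps)R .
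\]
Given the sample and $\bm u$, the requests in $T$ arrive in uniformly random
order. The expected revenue is therefore at least
$(1-\eps)\E V(\bm u)\ge(\alpha-12\eps)R$. \qed

\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:bounded}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The proof of Theorem~\ref{thm:main} uses $N$ only as an upper bound on the number
of columns, and we may add unused resources until there are exactly $m$. Take
$\eps=C_1(\Lambda/B)^{1/3}\ln(B/\Lambda)$ for a large constant $C_1$. If
$B/\Lambda$ is large enough, then $\eps\le1/4$, $\eps B\ge1$ and
$\ln(1/\eps)\le\ln(B/\Lambda)$. Also $\Lambda(2m,N)\le4\Lambda$ and
$B/\eps\le(B/16)/\eps^3$. By Proposition~\ref{prop:lift}, the second part of
Theorem~\ref{thm:main} applies with capacity parameter $B/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
It suffices to prove a ratio of $1-C\eps$ when $1/\eps$ is an integer and
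$\eps\le1/50$. Define $\mathrm{eb}_s(X)=s^{-1}\ln\E e^{sX}$, and let
$\mathrm{eb}_\infty(X)$ be the essential supremum. This quantity is
non-decreasing in $s$ and additive over independent variables.

Put $\ell_j=-\ln(1-\eta_j)\le b_j$. For $\beta\in\eps\mathbb Z\cap[1/4,1]$, let
$s_{j\beta}=\ell_j/((1-\beta)b_j)\in(0,\infty]$. Give column $(t,l)$ the load
$\mathrm{eb}_{s_{j\beta}}(a_{tjl})\in[0,1]$ in coordinate $(j,\beta)$, and let
\[
\K=\{\bm u\ge\bm 0:\ \text{for every $j$ there is $\beta$ with }
u_{j\beta}\le\beta b_j\}.
\]
Then $d\le m/\eps$, and Assumption~\ref{as} holds with $B=\min_jb_j/4$. By
Chernoff's bound, every allocation with load in $\K$ is feasible for
\eqref{eq:ccp}. We claim that every feasible solution of \eqref{eq:ccp} has load
in $(1+20\eps)\K$. Given the claim, Lemma~\ref{lem:thin} with $\tau=1$ shows that
$R$ is at least $1-C\eps$ times the optimum of \eqref{eq:ccp}, and
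Theorem~\ref{thm:main} finishes the proof.

Fix $j$ and drop this subscript. Let $X$ be the total consumption of a feasible
solution, so that $\Prob(X>b)\le e^{-\ell}\le1/2$. If
$\mathrm{eb}_\infty(X)\le(1+\eps)b$, take $\beta=1$. Otherwise let
$\chi(s)=\ln\E e^{sX}$. Under every exponential tilt, $X$ is a sum of independent
$[0,1]$ variables, so $0\le\chi''\le\chi'$. Since $\eps^2b$ is large, Chebyshev's
inequality gives $\E X\le(1+\eps)b$. Hence $\chi'(s_0)=(1+\eps)b$ for some
$s_0\ge0$. Under the tilt $s_0$, Chebyshev's inequality gives $b<X<(1+2\eps)b$
with probability at least $1/2$. Therefore
\[
e^{-\ell}\ge\tfrac12\exp\big(\chi(s_0)-s_0(1+2\eps)b\big).
\]
Put $s=s_0+\eps$. On $[s_0,s]$ we have $\chi'\le e^\eps(1+\eps)b\le(1+3\eps)b$, so
$\chi(s)+\ell\le s(1+3\eps)b+\ln2\le s(1+4\eps)b$. With $\beta^*=1-\ell/(sb)$,
this says $\mathrm{eb}_s(X)\le(\beta^*+4\eps)b$.

If $s\ge2$, then $\beta^*\ge1/2$. If $s<2$, then $\chi''\le\chi'$ gives
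$\chi(s)\ge\chi'(s)(1-e^{-s})\ge0.43\,sb$, so $\beta^*\ge0.43-4\eps$. In both
cases, rounding $\beta^*$ down to a multiple of $\eps$ gives $\beta\ge1/4$ with
$s_\beta\le s$. Then
$\mathrm{eb}_{s_\beta}(X)\le(\beta+5\eps)b\le(1+20\eps)\beta b$, as claimed.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the instance of Section~\ref{sec:inst}. Expectations include the choice of
$X=(X_1,\dots,X_\nu)$, and $\mathrm{OPT}$ denotes the offline optimum.

\paragraph{Offline revenue.}
In block $r$, accept up to $F$ bulk requests with address
$(X_{1r},\dots,X_{\nu r})$. Also accept up to $B$ premium requests in total that
have positive revenue and one of the types $(i,X_i)$. Each $\mathsf G_{rh}$
receives at most $F$ units, all of one kind. The accepted premium requests avoid
the resources used by the accepted bulk requests. The allocation is thus
feasible. A binomial variable has variance at most its mean, so
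\begin{equation}\label{eq:opt}
\E\,\mathrm{OPT}\ge A+\tfrac12+\eps-(A+1)/\sqrt B .
\end{equation}
Also $\mathrm{OPT}\le A+2$. Indeed, $\mathsf G_{r\bm 0}$ admits at most $F$ bulk
requests of block $r$, and every premium request uses $\mathsf D_{1\bm 0}$ or
$\mathsf D_{1\bm 1}$.

\paragraph{Mixing addresses loses revenue.}
Consider the output of an always feasible online algorithm. Fix a block $r$. Let
$\pi_yF$ be the number of accepted requests of type $(r,y)$, and let
$\pi=\sum_y\pi_y\le1$. Let $y^r$ maximize $\pi_y$, and put
$\delta_r=1-\pi_{y^r}$. With $v_h=\sum_{y:\langle h,y\rangle\text{ odd}}\pi_y$,
the constraint of $\mathsf G_{rh}$ gives
\[
1-\pi\ge\sqrt{v_h}-v_h\ge\tfrac12v_h(1-v_h)\ge\tfrac12v_h(\pi-v_h).
\]
Two distinct addresses have different parities for half of all $h$. Averaging
over $h$ gives
$1-\pi\ge\frac18(\pi^2-\sum_y\pi_y^2)\ge\frac18(\pi^2-\pi_{y^r})$. Hence
$\delta_r=(1-\pi^2)+(\pi^2-\pi_{y^r})\le10(1-\pi)$. If $\delta$ is the average of
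the $\delta_r$, the total bulk revenue is at most
$A(1-\delta/10)=A-48\delta$.

\paragraph{The addresses select the premium types.}
Let $W_i=(y_i^1,\dots,y_i^\sigma)$. A request of type $(i,Y)$ uses exactly
$\dist(Y,W_i)$ of the resources $\mathsf D_{ry^r}$. The bulk requests leave a
total capacity of $\sigma\delta$ on these resources. So the accepted premium
requests with $\dist(Y,W_i)\ge\sigma/16$ earn at most $16\delta$. For each $i$, at
most one codeword is closer to $W_i$ than this.

Let $U_{iY}$ be the total revenue of all arrivals of type $(i,Y)$, and put
$\zeta=\sum_i\max_Y(U_{iY}-\E[U_{iY}\mid X])^+$. The premium revenue is at most
\begin{equation}\label{eq:prem}
16\delta+\frac12+\zeta+\frac\eps\nu\,\#\{i:\dist(W_i,X_i)<\sigma/16\}.
\end{equation}

\paragraph{The addresses are chosen early.}
Let $n_1=\lceil\eps n\rceil\le2\eps n$. Let $\tilde y^r$ be the address accepted
most often in block $r$ during the first $n_1$ rounds. Let $\tilde X_i$ be the
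codeword nearest to $(\tilde y_i^1,\dots,\tilde y_i^\sigma)$. Ties are broken by
fixed rules. Let $M_{ry}$ count the arrivals of type $(r,y)$ after round $n_1$.
Put $\xi_r=\max_y(M_{ry}/F-(1-\eps))^+$, and let $\xi$ be the average of the
$\xi_r$.

In the first $n_1$ rounds, type $(r,y^r)$ is accepted at least
$(\eps-\delta_r-\xi_r)F$ times. Any other type of block $r$ is accepted at most
$\delta_rF$ times. So $\tilde y^r=y^r$ whenever $\delta_r+\xi_r<\eps/2$. If
$\delta+\xi\le\eps/32$, this condition fails in at most $\sigma/16$ blocks, and
then $\dist(W_i,X_i)<\sigma/16$ implies $\tilde X_i=X_i$. If
$\delta+\xi>\eps/32$, the last term of \eqref{eq:prem} is at most
$32(\delta+\xi)$. Adding the bulk revenue, in both cases the total revenue is at
most
\begin{equation}\label{eq:alg}
A+\frac12+\frac\eps\nu\,\#\{i:\tilde X_i=X_i\}+32\xi+\zeta .
\end{equation}
By Bernstein's inequality and a union bound, the largest positive deviation among
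$J\ge2$ binomial variables with means at most $\mu$ has expectation at most
$C(\sqrt{\mu\ln J}+\ln J)$. Apply this with $(J,\mu)=(Q,B/\nu)$ for $\zeta$ and
with $(2^\nu,F)$ for $\xi$. As $B\ge\nu\sigma$, we get
$\E[32\xi+\zeta]\le C\sqrt{\nu\sigma/B}$.

\paragraph{Early information is insufficient.}
Fix $i$, and condition on the other hidden words and on the algorithm's random
bits. Compare the law of the first $n_1$ requests given $X_i$ with the law in
which no type $(i,Y)$ is favored. Their Kullback--Leibler divergence is at most
\[
n_1\cdot\frac B{\nu n}\cdot4\eps^2\le\frac{8\eps^3B}\nu=\frac\sigma{32}
\le\frac{\ln Q}4 .
\]
This bounds the mutual information between $X_i$ and those requests. Fano's
inequality gives $\Prob(\tilde X_i=X_i)\le\frac14+\ln2/\ln Q\le\frac12$.

By \eqref{eq:opt} and \eqref{eq:alg}, the expected loss is at least
$\eps/2-C\sqrt{\nu\sigma/B}$. Since $\sqrt{\nu\sigma/B}=16\eps^{3/2}$, this is at
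least $\eps/4$ when $B/\Lambda$ is large enough. The competitive ratio is
therefore at most $1-\eps/(4(A+2))$. \qed

\section{Proof of Theorem \ref{thm:34}}

Fix $0<\delta\le1/10$ and let $B$ be large in terms of $\delta$. There are
$M=\lceil(3/\delta)^{2F}\rceil$ equally likely types and
$n=\lfloor\delta FM\rfloor$ requests, each with revenue $1/F$. Let
$m'=\lceil C\delta^{-2}\ln M\rceil$. Choose patterns $\bm y^g\in\{0,1\}^{m'}$ with
\[
\langle\bm y^g-\tfrac13\bm 1,\ \bm y^{g'}-\tfrac13\bm 1\rangle\le\delta m'
\qquad\text{for all types }g\ne g'.
\]
By Hoeffding's inequality, independent Bernoulli$(1/3)$ entries have this
property with positive probability. Type $g$ places a variance unit on resource
$j$ if $y_j^g=1$, and a mean unit otherwise. Every type also places a mean unit on
one further resource, so at most $F$ requests can be accepted. Both $m'$ and
$\ln n$ are $O_\delta(B^2)$.

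A given type appears at least $F$ times with probability at least
$\binom nFM^{-F}(1-1/M)^n\ge(\delta/3)^F$. Multinomial counts are negatively
associated, so some type does so with probability at least
$1-\exp(-M(\delta/3)^F)\ge1-\delta$. Any $F$ requests of one type are feasible.
Thus $\E\,\mathrm{OPT}\ge1-\delta$.

An online algorithm accepts at no more than $F$ stopping times. After each of
them, more than $2\delta F$ further requests of the accepted type arrive with
probability at most $e^{-\delta F/3}$. Let $\pi_gF$ be the number of accepted
requests of type $g$. With probability at least $1-Fe^{-\delta F/3}\ge1-\delta$,
we have $\pi_g\le3\delta$ for all $g$. Let $\pi=\sum_g\pi_g\le1$ be the revenue
and put $v_j=\sum_g\pi_gy_j^g$. On this event,
\[
\frac1{m'}\sum_j(v_j-\pi/3)^2\le\sum_g\pi_g^2+\delta\le4\delta .
\]
So some $j$ has $|v_j-\pi/3|\le2\sqrt\delta$. Its constraint
$\pi-v_j+\sqrt{v_j}\le1$ gives $2\pi/3+\sqrt{\pi/3}\le1+4\delta^{1/4}$. The left
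side equals $1$ at $\pi=3/4$ and has slope at least $2/3$, so
$\pi\le3/4+6\delta^{1/4}$. The competitive ratio is at most
$(3/4+6\delta^{1/4}+\delta)/(1-\delta)$, which is below $3/4+\eps$ for small
$\delta$. \qed

\end{document}
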